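# FOPA: Forgetful Partition Aggregation for Horizon-Free Private Online Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Online predictors learn from the users they serve, so each user's data may leak through the answers given to everyone else. Without privacy, a class of Littlestone dimension $d$ can be predicted with $d$ mistakes, however long the stream is. With differential privacy, the known bounds that are polynomial in $d$ grow with the horizon $T$. Sanyal (2026) obtained a bound independent of $T$ and left open whether it can be made polynomial in $d$. We answer this question affirmatively. We propose FOPA, a partition aggregation framework that is $(\varepsilon,\delta)$-private on *every* adaptively chosen stream and makes

$$O\!\left(\frac{d^2}{\varepsilon^2}\log^3\frac{2d}{\varepsilon\delta}\right)$$

expected mistakes on every realizable stream, of any length. Its main component is a *forgetful* learner built from dynamic windows and temporal aggregation. We prove that: (1) replacing the entire history of this learner changes only $O(d\log 2d)$ of its future predictions; (2) this is optimal up to the logarithm for every class; (3) for some classes, every horizon-free private predictor makes $\Omega(\frac d\varepsilon\log\frac\varepsilon\delta)$ mistakes when $\delta$ is small.

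## 1 Introduction

In online prediction, a user presents a point, receives a prediction, and reveals the correct label. When the labels come from a class of Littlestone dimension $d$, a learner needs only $d$ mistakes over an unlimited lifetime (Littlestone, 1988). *Private online prediction* (Kaplan et al., 2023) additionally requires that the answers given to all other users reveal little about any one user's example.

Kaplan et al. (2023) achieve a mistake bound that is quadratic in $d$ and polylogarithmic in the horizon $T$. Cohen et al. (2024) remove the horizon for point functions. Sanyal (2026) removes it for all Littlestone classes, and lists a polynomial dependence on $d$ as an open problem.

We solve this problem using the design of COPA (Wu et al., 2022), which certifies offline reinforcement learning against poisoning. COPA partitions the data, so that one changed trajectory reaches only one subpolicy. It then stabilizes sequential decisions by voting over a time window whose length is chosen from the data. We use partitions to limit *how many* subpolicies an example affects, and we adapt dynamic windows to limit *how often* it affects them.

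**Certification Criteria.** We certify *prediction stability*, which is differential privacy on arbitrary streams, and a *cumulative mistake bound*. The two conflict on long streams. Fixed noise with unbounded support keeps overturning even unanimous votes. With bounded noise, there is a vote count at which one more vote makes an impossible output possible. If a changed example can alter its subpolicy indefinitely, an adversary may keep the vote at that count and wait.

**FOPA Framework.** FOPA (**Fo**rgetful **P**artition **A**ggregation) prevents this with three protocols. *Dynamic Window* (DW) follows a carefully ranked hypothesis on the longest consistent suffix of the data. *Temporal Aggregation* (TA) votes over several such suffixes, which reduces the error of DW from exponential to nearly linear in $d$. *Noisy Partition Aggregation* (NPA) releases a noisy majority over the partitions.

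**Technical Contributions.**

- We construct, for every Littlestone class, a deterministic learner whose past can influence only $O(d\log 2d)$ future predictions, even on streams that are not realizable.
- We obtain what is, to our knowledge, the first private online predictor whose mistake bound is both polynomial in $d$ and independent of $T$. Up to logarithms, removing the horizon costs nothing over the $d^2/\varepsilon^2$ of Kaplan et al. (2023).
- We show that the same predictor tolerates poisoned labels and changes of the target, again with no dependence on $T$.
- We give lower bounds for forgetfulness and for horizon-free privacy.

## 2 Related Work

In private online *learning*, a whole hypothesis is released in every round. Golowich and Livni (2021) show that this is possible for Littlestone classes, and Lyu (2025) gives a mistake bound polynomial in $d$ and $\log T$ against oblivious adversaries. Growth with $T$ is unavoidable in that model (Cohen et al., 2024; Sanyal, 2026). We release only predictions.

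Voting over disjoint parts of the data goes back, in privacy, to Nissim et al. (2007). It underlies private prediction (Dwork and Feldman, 2018; Bassily et al., 2018) and certified poisoning defenses (Levine and Feizi, 2021; Wu et al., 2022). The closest algorithm to ours is that of Kaplan et al. (2023), who send each example to a random copy of an online learner and aggregate the copies. We keep that structure. They control the privacy loss with a sparse vector mechanism, which introduces the dependence on $T$. We control it through the copies themselves. Charging privacy only on rounds that an individual affects follows the individual accounting of Feldman and Zrnic (2021).

The forgetful learner also draws on earlier ideas. Enlarging a class by locally consistent functions appears in Chase and Freitag (2020). The extraction of an almost unanimous subfamily is due to Malliaris and Shelah (2014), and the resulting majorities are studied by Malliaris and Moran (2022). Our rank is a finite analogue of Cantor–Bendixson rank and is related to the irreducibility of Ghazi et al. (2021). Moran and Yan (2026) use a rank on Littlestone classes for private PAC learning. Combining learners started at different times is standard in tracking (Hazan and Seshadhri, 2009). The new property we need is that two runs with different pasts make *exactly* the same prediction in all but a bounded number of rounds.

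## 3 Certification Criteria of FOPA

In this section, we fix the model and state the two criteria.

**Online Prediction.** An example is a pair $z=(x,y)\in\mathcal X\times\{0,1\}$. In round $t$, the predictor receives $x_t$, outputs $\hat y_t$, and then receives $y_t$. We write $z_{a:b}$ for $z_a,\dots,z_b$. A sequence is *$\mathcal V$-realizable* if some member of $\mathcal V\subseteq\{0,1\}^{\mathcal X}$ labels all of it correctly. A deterministic *learner* $\mathcal M$ maps each finite sequence $S$ to a function $\mathcal M(S):\mathcal X\to\{0,1\}$.

**Littlestone Dimension.** Consider a complete binary tree whose internal nodes carry points and whose two edges below each node carry the labels 0 and 1. It is *shattered* by $\mathcal V$ if every root-to-leaf path is $\mathcal V$-realizable. The largest depth of a shattered tree is $\operatorname{Ldim}(\mathcal V)$, and $\operatorname{Ldim}(\emptyset)=-1$. We use the following facts (Littlestone, 1988).

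- **(L1)** If, for some $x$, both $\{h\in\mathcal V:h(x)=0\}$ and $\{h\in\mathcal V:h(x)=1\}$ have dimension at least $r\ge0$, then $\operatorname{Ldim}(\mathcal V)\ge r+1$.
- **(L2)** There is a deterministic learner $\mathrm{SOA}_{\mathcal V}$ that makes at most $\operatorname{Ldim}(\mathcal V)$ mistakes on every $\mathcal V$-realizable sequence.
- **(L3)** Every deterministic learner errs in all rounds of some $\mathcal V$-realizable sequence of length $\operatorname{Ldim}(\mathcal V)$.

Throughout, $\mathcal H$ is a class of dimension $d$ with $1\le d<\infty$. We take $0<\varepsilon\le1$ and $0<\delta\le1/2$.

**Certification Criterion: Prediction Stability.** We use the privacy notion of Kaplan et al. (2023).

**Definition 1 (Private Online Prediction).** Fix a secret bit $\theta$. An adversary chooses the stream adaptively and observes the predictions. In at most one *challenge round* of its choice, it submits two examples $z^0,z^1$. The predictor receives $z^\theta$, and the prediction of that round is hidden. The predictor is *$(\varepsilon,\delta)$-private* if, for every adversary, every number of rounds, every set $E$ of adversary views, and both values of $\theta$,

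$$\Pr\nolimits_\theta[E]\le e^\varepsilon\Pr\nolimits_{1-\theta}[E]+\delta .$$

The stream need not be realizable. For streams fixed in advance, this is joint differential privacy.

**Certification Criterion: Cumulative Mistake Bound.**

**Definition 2 (Horizon-Free Mistake Bound).** A predictor that is not told $T$ has *horizon-free mistake bound* $M$ if

$$\mathbb E\sum_{t\le T}\mathbf 1[\hat y_t\ne y_t]\le M$$

for every $T$ and every adaptive adversary whose stream is always $\mathcal H$-realizable.

## 4 Certification Process of FOPA

In this section, we describe the training protocol, the aggregation protocols, and their certificates. The certificates rest on the following property of the base learner.

**Definition 3 (Forgetful Learner).** A deterministic learner $\mathcal M$ is *$\Gamma$-forgetful* if, for any two histories $S,S'$ and any common continuation $z_{1:n}$,

$$\big|\{t\le n:\ \mathcal M(S,z_{1:t-1})(x_t)\ne\mathcal M(S',z_{1:t-1})(x_t)\}\big|\le\Gamma .$$

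**Overview of Theoretical Results.** Table 1 lists the certificates. The notation $\tilde O$ hides logarithms of $d$, $1/\varepsilon$ and $1/\delta$ only.

*Table 1: Results of Section 4. None of the bounds depends on $T$.*

| Quantity | Certification | Analysis |
|---|---|---|
| Mistakes of DW on a realizable interval | $2(d+1)(4d)^d$ (Theorem 2) | |
| The same, after two applications of TA | $O(d\log 2d)$ (Theorem 3) | |
| Forgetfulness | $O(d\log 2d)$ (Theorem 4) | at least $d$ (Proposition 5) |
| Privacy | $(\varepsilon,\delta)$ (Theorem 6) | $\delta>0$ is needed (Proposition 8) |
| Cumulative mistakes | $\tilde O(d^2/\varepsilon^2)$ (Theorem 7) | optimal exponents open |

### 4.1 Partition-Based Training Protocol

FOPA maintains $u$ sequences $D_1,\dots,D_u$, initially empty.

**Partitioning Stage.** At the end of round $t$, we draw $J_t$ uniformly from $\{1,\dots,u\}$, independently of the past, and append $z_t$ to $D_{J_t}$.

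**Training Stage.** The $j$-th subpolicy is $\mathcal M_*(D_j)$, where $\mathcal M_*$ is defined in Section 4.2. The vote count in round $t$ is

$$n_t=\sum_{j=1}^u\mathcal M_*(D_j)(x_t).$$

### 4.2 Aggregation Protocols: DW, TA, NPA

The first two protocols operate inside one partition, on an arbitrary sequence $z_1,z_2,\dots$. The third combines the partitions.

**Dynamic Window (DW).** A natural way to forget is to keep only the longest realizable suffix. On its own, this rule can err in every round even when $d=1$ (Appendix A). We repair it by adding ranked "limit" hypotheses to the class.

For $g:\mathcal X\to\{0,1\}$ and $A\subseteq\mathcal X$, let $\mathcal H[g|A]$ be the set of $h\in\mathcal H$ that agree with $g$ on $A$. For $0\le r\le d+1$, define

$$\mathcal G_r=\{g:\ \operatorname{Ldim}(\mathcal H[g|A])\ge r\ \text{ for all }A\text{ with }|A|\le 2d+1-r\}.$$

Taking $A=\emptyset$ shows that $\mathcal G_{d+1}=\emptyset$. Let $\mathcal G=\mathcal G_0\cup\dots\cup\mathcal G_d$. The *rank* of $g\in\mathcal G$ is the largest $r$ with $g\in\mathcal G_r$.

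We have $\mathcal H\subseteq\mathcal G_0$. Every $g\in\mathcal G$ agrees with some member of $\mathcal H$ on any $d+1$ points. Hence a tree of depth $d+1$ shattered by $\mathcal G$ would also be shattered by $\mathcal H$, so $\operatorname{Ldim}(\mathcal G)=d$.

We call an interval of rounds *coherent* if its examples are $\mathcal G$-realizable. Empty intervals and $\mathcal H$-realizable intervals are coherent.

**Definition 4 (Dynamic Window).** Let $\ell_t\in\{1,\dots,t\}$ be the least index such that $[\ell_t,t-1]$ is coherent. The *window* at round $t$ is $z_{\ell_t:t-1}$. The learner $\mathcal M_0$ predicts with a hypothesis $g_t\in\mathcal G$ of maximum rank among those that are correct on the window. Ties are broken by a fixed rule that depends only on the contents of the window.

**Temporal Aggregation (TA).** COPA pools the votes cast on recent states. Here we pool the votes of learners started in recent rounds. The starting rounds are the mistakes of the previous learner, so their number does not depend on the length of the window.

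**Definition 5 (Temporal Aggregation).** Given $\mathcal M_k$, call a round a *checkpoint* if $\mathcal M_k$, run on the same sequence, errs in that round. Let $C_t$ be the set of checkpoints in $[\ell_t,t-1]$. If $C_t=\emptyset$, then $\mathcal M_{k+1}$ predicts as $\mathcal M_k$ does. Otherwise it predicts the majority of the votes

$$\mathrm{SOA}_{\mathcal G}(z_{c:t-1})(x_t),\qquad c\in C_t,$$

with ties going to 0.

The base learner $\mathcal M_*$ predicts as $\mathrm{SOA}_{\mathcal H}$ if its entire history is $\mathcal H$-realizable, and as $\mathcal M_2$ otherwise.

**Noisy Partition Aggregation (NPA).** The noise is clipped, so a vote with a large margin is never overturned.

**Definition 6 (Noisy Partition Aggregation).** In round $t$, draw a fresh $Z_t\sim\mathcal N(0,\sigma^2)$ and let $\bar Z_t$ be its projection onto $[-u/4,u/4]$. Output

$$\hat y_t=\mathbf 1[\,n_t+\bar Z_t>u/2\,].$$

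### 4.3 Certification of Prediction Stability

We first bound the mistakes of each learner on a coherent interval, *whatever precedes that interval*. We then derive forgetfulness and privacy.

**Certification for DW.** A large family of hypotheses of one rank always yields a hypothesis of higher rank.

**Lemma 1.** *Let $0\le r\le d$, and let $F\subseteq\mathcal G_r$ be finite with $|F|\ge2(4d)^d$. There are a nonempty $F'\subseteq F$ and a function $g\in\mathcal G_{r+1}$ such that, at every point, fewer than $|F'|/(4d)$ members of $F'$ disagree with $g$. In particular, $r<d$.*

**Theorem 2.** *On any coherent interval of any sequence, $\mathcal M_0$ makes at most $B_0:=2(d+1)(4d)^d$ mistakes.*

*Proof sketch.* Too many mistakes produce many distinct hypotheses of the same rank. Lemma 1 gives a hypothesis of higher rank, and it is correct on the whole window of the median member of $F'$. DW would therefore have preferred it to that member. The formal proofs are in Appendices B.1 and B.2.

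**Certification for TA.** Each application of TA replaces the mistake bound by roughly $d$ times its logarithm.

**Theorem 3.** *Define $B_{k+1}:=1+4(d+1)(1+\ln B_k)$. For every $k\ge0$, the learner $\mathcal M_k$ makes at most $B_k$ mistakes on any coherent interval of any sequence.*

*Remark.* The proof is in Appendix B.3. The recursion gives $B_1=O(d^2\log 2d)$ and $B_2=O(d\log2d)$, which is why two applications suffice.

**Theorem 4.** *Let $B:=B_2+d+1$ and $\Gamma:=6B+3=O(d\log 2d)$. The learner $\mathcal M_*$*

1. *makes at most $d$ mistakes on any $\mathcal H$-realizable sequence;*
2. *makes at most $B$ mistakes on any coherent interval of any sequence;*
3. *is $\Gamma$-forgetful.*

**Proposition 5.** *If a deterministic learner has a finite mistake bound on $\mathcal H$-realizable sequences and is $\Gamma'$-forgetful, then $\Gamma'\ge d$.*

*Remark.* Both statements are proved in Appendix B.4. They determine the best possible forgetfulness of every class up to a factor $O(\log 2d)$.

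**Certification for NPA.** Set

$$\beta=\frac\delta9,\qquad L=\ln\frac1\beta,\qquad \kappa=\lceil2(\Gamma+L)\rceil,\qquad \xi=\frac{256\,\kappa L}{\varepsilon^2},$$

and choose

$$u=\left\lceil2\xi\ln\frac{4\xi\kappa}\beta\right\rceil,\qquad \sigma^2=\frac{8u\kappa L}{\varepsilon^2}.\tag{1}$$

With $\lambda=\ln\frac{2d}{\varepsilon\delta}$, we have $L=O(\lambda)$ and $\kappa=O(d\lambda)$. Therefore $u=O(d\lambda^3/\varepsilon^2)$.

**Theorem 6.** *With the parameters in (1), FOPA is $(\varepsilon,\delta)$-private.*

*Proof sketch.* The challenge example reaches one partition. Each later round in which that partition's vote depends on the secret is assigned to the same partition with probability $1/u$. By Theorem 4, at most $\Gamma$ such assignments can occur. With high probability, the vote count thus depends on the secret in at most $u\kappa$ rounds. Only those rounds contribute to the privacy loss, including the loss from clipping. The formal proof is in Appendix B.6.

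### 4.4 Certification of Cumulative Mistake Bound

We state the bound so that it also covers poisoning and a changing target. Call a stream *$(m,K)$-realizable* if, after deleting at most $K$ examples, it can be cut into at most $m$ consecutive $\mathcal H$-realizable pieces.

**Theorem 7.** *Run FOPA against an adaptive adversary for any number of rounds. Define $R$ as follows.*

- *If the stream is always $\mathcal H$-realizable, let $R=ud$.*
- *If the stream is always $(m,K)$-realizable, let $R=(um+K)B+K$.*

*Then FOPA makes at most $4R$ mistakes in expectation. For every $\gamma\in(0,1)$, it makes at most $8(R+\ln(1/\gamma))$ mistakes with probability at least $1-\gamma$.*

*In particular, with the parameters in (1), FOPA is $(\varepsilon,\delta)$-private and has horizon-free mistake bound*

$$4ud=O\!\left(\frac{d^2}{\varepsilon^2}\log^3\frac{2d}{\varepsilon\delta}\right).$$

*Remark.* The proof is in Appendix B.7. The last statement resolves the question of Sanyal (2026). FOPA is not told $T$, $m$ or $K$. Each poisoned example adds $O(d\log2d)$ to the bound, regardless of the privacy parameters.

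**Proposition 8.** *Let $\mathcal H$ consist of the indicators of subsets of $\mathbb N$ of size at most $d$, a class of dimension $d$. For $0<\delta\le\varepsilon/4$, every horizon-free mistake bound $M$ of an $(\varepsilon,\delta)$-private predictor satisfies*

$$M\ge\frac d2\left\lfloor\frac1\varepsilon\ln\frac{\varepsilon}{4\delta}\right\rfloor .$$

*Consequently, no $(\varepsilon,0)$-private predictor for this class has a finite horizon-free mistake bound.*

The proof is a standard group privacy argument, given in Appendix B.8.

## 5 Conclusions

We proposed FOPA, which combines partition aggregation with dynamic temporal windows. It predicts every Littlestone class privately with $\tilde O(d^2/\varepsilon^2)$ mistakes over an unlimited horizon. The result is information-theoretic: unlike the reduction of Kaplan et al. (2023), it uses the structure of the class, and we make no claim about running time. The optimal bound, between $d/\varepsilon$ and $d^2/\varepsilon^2$ up to logarithms, remains open.

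## A Illustration of the Dynamic Window Protocol

Let $\mathcal H$ consist of the indicators of single points of $\{1,\dots,n\}$, where $n\ge4$. Then $d=1$. Consider the cyclic sequence

$$(1,0),(2,0),\dots,(n,0),(1,0),(2,0),\dots$$

**Without ranks.** From round $n$ on, the longest $\mathcal H$-realizable suffix consists of the last $n-1$ examples. The only member of $\mathcal H$ that is correct on it is the indicator of the next point. A learner that follows this hypothesis errs in every such round, although any $n-1$ consecutive examples are realizable.

**With ranks.** The zero function belongs to $\mathcal G_1$, because at least two members of $\mathcal H$ vanish on any two points. The whole sequence is therefore coherent. From round $n+1$ on, DW follows the zero function and never errs. Lemma 1 shows that a replacement of this kind exists in every Littlestone class.

## B Proofs

### B.1 Existence of a Hypothesis of Higher Rank

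*Proof of Lemma 1.* Start with $F'=F$. As long as some point splits $F'$ into two parts, each of size at least $|F'|/(4d)$, replace $F'$ by a part of minimum Littlestone dimension. Both parts are nonempty, so by (L1) the dimension strictly decreases. It starts at no more than $\operatorname{Ldim}(\mathcal G)=d$ and stays nonnegative. Hence there are at most $d$ steps, and the final family satisfies

$$|F'|\ge|F|/(4d)^d\ge2 .$$

Let $g$ be the pointwise majority of $F'$. By the stopping rule, fewer than $|F'|/(4d)$ members disagree with $g$ at any point.

It remains to show that $g\in\mathcal G_{r+1}$. Fix $A$ with $|A|\le2d-r$. By a union bound, fewer than $|F'|/2$ members disagree with $g$ somewhere on $A$. So more than $|F'|/2\ge1$ members agree with $g$ on all of $A$. Choose two distinct such members $f,f'$, and a point $x$ at which they differ.

Since $|A\cup\{x\}|\le2d+1-r$ and $f,f'\in\mathcal G_r$, both $\mathcal H[f|A\cup\{x\}]$ and $\mathcal H[f'|A\cup\{x\}]$ have dimension at least $r$. These are the two parts into which $x$ splits $\mathcal H[g|A]$. By (L1), $\operatorname{Ldim}(\mathcal H[g|A])\ge r+1$.

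Thus $g\in\mathcal G_{r+1}$. Since $\mathcal G_{d+1}=\emptyset$, we also have $r<d$. ∎

### B.2 Mistake Bound for DW

*Proof of Theorem 2.* Let $[a,b]$ be coherent. Subintervals of coherent intervals are coherent. Hence $\ell_t$ is nondecreasing in $t$, and $\ell_t\le a$ for all $t\in[a,b]$.

Let $t<t'$ be mistake rounds in $[a,b]$. Then $g_t$ is wrong on $z_t$. In contrast, $g_{t'}$ is correct on $z_t$, because $\ell_{t'}\le a\le t<t'$. The hypotheses used in the mistake rounds of $[a,b]$ are therefore distinct.

Suppose there are at least $B_0$ such rounds. There are $d+1$ possible ranks, so at least $2(4d)^d$ of these hypotheses have the same rank $r$. Lemma 1 gives a subfamily

$$F'=\{g_{t_1},\dots,g_{t_q}\},\qquad t_1<\dots<t_q,$$

and a function $g\in\mathcal G$ of rank greater than $r$.

Let $j=\lceil q/2\rceil$. We show that $g$ is correct on the window at round $t_j$. Take any $\tau\in[\ell_{t_j},t_j-1]$.

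- If $\tau<a$, then $\ell_{t_i}\le\ell_{t_j}\le\tau<a\le t_i$ for every $i\le j$. So $g_{t_1},\dots,g_{t_j}$ are correct on $z_\tau$.
- If $\tau\ge a$, then $\ell_{t_i}\le a\le\tau<t_j\le t_i$ for every $i\ge j$. So $g_{t_j},\dots,g_{t_q}$ are correct on $z_\tau$.

In both cases, at least $q/2$ members of $F'$ are correct on $z_\tau$. Fewer than $q/4$ members disagree with $g$ at $x_\tau$, so $g$ is correct on $z_\tau$ as well.

Thus $g$ is correct on the window at round $t_j$ and has higher rank than $g_{t_j}$. This contradicts Definition 4. ∎

### B.3 Mistake Bound for TA

*Proof of Theorem 3.* We use induction on $k$. The case $k=0$ is Theorem 2. Assume the claim for $\mathcal M_k$, and consider $\mathcal M_{k+1}$ on a coherent interval $[a,b]$. For $t\in[a,b]$, we have $\ell_a\le\ell_t\le a$.

*Rounds with $C_t=\emptyset$.* If $\mathcal M_{k+1}$ errs in such a round $t$, then so does $\mathcal M_k$. Hence $t$ is a checkpoint, and it belongs to $C_{t'}$ for all later $t'\in[a,b]$. There is therefore at most one mistake of this kind.

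*Rounds with $C_t\ne\emptyset$.* Call a checkpoint *old* if it lies in $[\ell_a,a-1]$, and *new* if it lies in $[a,b]$. Both intervals are coherent, so there are at most $B_k$ checkpoints of each type. For $t\in[a,b]$, every member of $C_t$ is old or new.

Number the old checkpoints $1,2,\dots$ from latest to earliest. Number the new checkpoints $1,2,\dots$ from earliest to latest. Write $\nu(c)$ for the number given to $c$. If $c\in C_t$ with $t\in[a,b]$, then every checkpoint of the same type with a smaller number also lies in $C_t$. Hence

$$c\in C_t\ \Longrightarrow\ |C_t|\ge\nu(c).\tag{2}$$

Each checkpoint $c$ casts at most $d+1$ wrong votes in $[a,b]$. Indeed, let $t$ be the last round of $[a,b]$ with $c\in C_t$. The interval $[c,t-1]$ is coherent, so $\mathrm{SOA}_{\mathcal G}$ started at $c$ errs at most $d$ times there by (L2). Round $t$ adds at most one error.

When the majority errs, at least half of the votes are wrong. By (2), the number of such rounds is at most

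$$2\sum_{t=a}^b\sum_{c\in C_t}\frac{\mathbf 1[c\text{ votes wrongly at }t]}{|C_t|}\ \le\ 2\sum_{c\text{ old or new}}\frac{d+1}{\nu(c)}\ \le\ 4(d+1)(1+\ln B_k).$$

Adding the two cases gives $B_{k+1}$. ∎

### B.4 Forgetfulness and Its Tightness

*Proof of Theorem 4.* Part 1 follows from (L2).

For part 2, the rounds in which $\mathcal M_*$ follows $\mathrm{SOA}_{\mathcal H}$ form an initial segment of the sequence. This segment is $\mathcal H$-realizable once its last example is removed, so it contains at most $d+1$ mistakes. In all other rounds $\mathcal M_*$ follows $\mathcal M_2$, and Theorem 3 applies.

For part 3, fix $S$, $S'$ and the continuation $z_{1:n}$. Index rounds by their position in the continuation. Let $e_0=0$. Let $e_{j+1}$ be the least $e$ with $e_j<e\le n$ such that $[e_j+1,e]$ is not coherent, or $\infty$ if there is none.

If $t>e_{j+1}$, the window at round $t$ cannot contain all of $[e_j+1,e_{j+1}]$. It therefore lies inside the continuation, and

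$$\text{the two runs have the same window at round }t,\text{ contained in }[e_j+1,t-1].\tag{3}$$

We claim that $\mathcal M_k$ predicts identically in the two runs in every round $t>e_{k+1}$.

For $k=0$, this follows from (3), because $\mathcal M_0$ depends only on the window. Assume the claim for $k$, and let $t>e_{k+2}$. By (3), the two runs share their window, and it consists of rounds later than $e_{k+1}$. By the induction hypothesis, $\mathcal M_k$ predicts identically in those rounds and in round $t$. The runs thus have the same set $C_t$, the same votes, and the same prediction when $C_t=\emptyset$. This proves the claim.

For $t>e_3$, neither full history is $\mathcal H$-realizable. Both runs of $\mathcal M_*$ then follow $\mathcal M_2$, so they agree.

The remaining rounds consist of at most three coherent intervals and at most three single rounds $e_1,e_2,e_3$. Whenever the runs disagree, one of them errs. By part 2, each coherent interval contains at most $2B$ disagreements. The total is at most $6B+3=\Gamma$. ∎

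*Proof of Proposition 5.* By (L3), there is an $\mathcal H$-realizable sequence $S$ of length $d$ on which the learner errs in every round. Every repetition $S^j$ is realizable. Since the mistake bound is finite, there is a $j$ such that the learner makes no mistake on $S$ after the history $S^j$. With continuation $S$, the empty history and the history $S^j$ lead to different predictions in all $d$ rounds. ∎

### B.5 A Counting Lemma for Random Partitioning

**Lemma 9.** *Let $(\mathcal F_t)$ be a filtration, and let $Y_t\le X_t$ be $\{0,1\}$-valued for $1\le t\le T$. Suppose that $X_t$ is $\mathcal F_{t-1}$-measurable, $Y_t$ is $\mathcal F_t$-measurable, and $\mathbb E[Y_t\mid\mathcal F_{t-1}]\ge pX_t$ for some $p>0$. If $\sum_tY_t\le R$ always, then for every $\gamma\in(0,1)$,*

$$\mathbb E\sum_tX_t\le\frac Rp,\qquad \Pr\left[\sum_tX_t>\frac2p\Big(R+\ln\frac1\gamma\Big)\right]\le\gamma .$$

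*Proof.* The first bound follows by taking expectations. For the second, note that

$$\mathbb E[e^{-Y_t}\mid\mathcal F_{t-1}]\le1-(1-e^{-1})pX_t\le e^{-pX_t/2}.$$

Hence $\exp\big(\sum_{s\le t}(pX_s/2-Y_s)\big)$ is a supermartingale. This gives $\mathbb E\exp\big(\frac p2\sum_tX_t\big)\le e^R$, and Markov's inequality finishes the proof. ∎

### B.6 Privacy of FOPA

*Proof of Theorem 6.* Fix the number of rounds. By conditioning on its coins, we may assume that the adversary is deterministic. We extend its view by recording each $J_t$ at the end of round $t$. It suffices to prove the privacy inequality for this extended view, whose law we denote by $P_\theta$. Let $N=u\kappa$.

*Critical rounds.* Let $i$ be the challenge round, if there is one. For $t>i$, the extended view before round $t$ determines $x_t$. It also determines the partitions under each value of $\theta$. Hence it determines both possible vote counts $n_t^0$ and $n_t^1$. Only partition $J_i$ depends on $\theta$, so $|n_t^0-n_t^1|\le1$.

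Call round $t$ *critical* if $t>i$ and $n_t^0\ne n_t^1$. Whether a round is critical is determined before $Z_t$ and $J_t$ are drawn.

The two versions of partition $J_i$ at the end of round $i$ are two histories. The examples appended later are a common continuation. By Theorem 4, at most $\Gamma$ critical rounds satisfy $J_t=J_i$. Each critical round satisfies this with conditional probability $1/u$. Since $N\ge2u(\Gamma+L)$, Lemma 9 gives

$$P_\theta[\text{there are more than }N\text{ critical rounds}]\le\beta.\tag{4}$$

*An idealized game.* Call the first $N$ critical rounds *charged*. Define a game with law $Q_\theta$ by making two changes. In charged rounds, the noise is not clipped. In later critical rounds, the output is 0.

Couple the real and idealized games by using the same $J_t$ and $Z_t$. Their views coincide unless the real game has more than $N$ critical rounds, or $|Z_t|>u/4$ in one of its charged rounds. A round is known to be charged before its noise is drawn. So the second event has probability at most

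$$2N\exp\left(-\frac{u^2}{32\sigma^2}\right)=2u\kappa\,e^{-u/\xi}.$$

This is at most $\beta$, because (1) and $\ln v\le v$ give

$$\ln\frac{2u\kappa}\beta=\ln\frac u{2\xi}+\ln\frac{4\xi\kappa}\beta\le\frac u{2\xi}+\frac u{2\xi}=\frac u\xi .$$

Together with (4), we obtain

$$|P_\theta[E]-Q_\theta[E]|\le2\beta\quad\text{for every event }E.\tag{5}$$

*Privacy of the idealized game.* Extend the view once more by recording $n_t^\theta+Z_t$ in every charged round. Every other entry of the view has the same conditional law under $Q_0$ and $Q_1$, given the preceding entries.

For a charged round, let $\Delta_t=n_t^0-n_t^1\in\{-1,1\}$. Under $Q_0$, the log-likelihood ratio of the view is

$$\Lambda=\sum_{t\text{ charged}}\frac{(Z_t+\Delta_t)^2-Z_t^2}{2\sigma^2}\ \le\ \frac N{2\sigma^2}+\frac W{\sigma^2},\qquad W=\sum_{t\text{ charged}}\Delta_tZ_t .$$

Let $W_t$ be the partial sum of $W$ through round $t$. Let $N_t\le N$ be the number of charged rounds so far. The sign $\Delta_t$ is determined before $Z_t$ is drawn. Hence $\exp(sW_t-s^2\sigma^2N_t/2)$ is a martingale for every real $s$.

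It follows that $\mathbb E e^{sW}\le e^{s^2\sigma^2N/2}$. Therefore $W\le\sigma\sqrt{2NL}$, except with probability $e^{-L}=\beta$. On that event, using $\sigma^2=8NL/\varepsilon^2$,

$$\Lambda\le\frac{\varepsilon^2}{16L}+\frac\varepsilon2\le\varepsilon .$$

Thus $Q_0[E]\le e^\varepsilon Q_1[E]+\beta$ for every $E$. Combining this with (5) and $\varepsilon\le1$ yields

$$P_0[E]\le e^\varepsilon\big(P_1[E]+2\beta\big)+3\beta\le e^\varepsilon P_1[E]+9\beta=e^\varepsilon P_1[E]+\delta .$$

The argument is symmetric in $\theta$. ∎

### B.7 Cumulative Mistake Bound

*Proof of Theorem 7.* If $\hat y_t=1$ and $y_t=0$, then $n_t>u/4$. If $\hat y_t=0$ and $y_t=1$, then $n_t\le3u/4$. So whenever FOPA errs, at least $u/4$ subpolicies err.

Let $X_t$ indicate that FOPA errs in round $t$. Let $Y_t$ indicate that both FOPA and subpolicy $J_t$ err in that round. Let $\mathcal F_{t-1}$ contain everything that occurs before $J_t$ is drawn. Then $\mathbb E[Y_t\mid\mathcal F_{t-1}]\ge X_t/4$.

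A round with $Y_t=1$ is a mistake of $\mathcal M_*$ on the sequence $D_{J_t}$. Hence $\sum_tY_t$ is at most the total number of mistakes of $\mathcal M_*$ on the final sequences $D_1,\dots,D_u$. We bound this total using Theorem 4.

- If the stream is $\mathcal H$-realizable, then so is each $D_j$. The total is at most $ud$.
- If the stream is $(m,K)$-realizable, let $K_j$ be the number of deleted examples that lie in $D_j$. These examples and the boundaries between pieces cut the rest of $D_j$ into at most $m+K_j$ coherent intervals. The total is at most
$$\sum_j\big((m+K_j)B+K_j\big)\le(um+K)B+K.$$

Lemma 9 with $p=1/4$ gives both mistake bounds. The last statement follows from Theorem 6 and the estimate of $u$ after (1). ∎

### B.8 Lower Bound for Horizon-Free Prediction

*Proof of Proposition 8.* Let $w=\lfloor\frac1\varepsilon\ln\frac\varepsilon{4\delta}\rfloor$. We may assume that $w\ge1$. We build a fixed realizable stream in $d$ stages. Each stage adds one positive point and at least $w/2$ expected mistakes.

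Suppose the current prefix is realizable and has fewer than $d$ positive points. Extend it by blocks, each consisting of $w$ copies of $(x,0)$ for a fresh point $x$. Every such extension is realizable, so the expected number of mistakes over all blocks is at most $M$. Hence there is a block in which every round outputs 1 with probability at most $\delta/\varepsilon$.

End the stream after that block, and change its labels to 1. The stream remains realizable. A prediction in this block is preceded by fewer than $w$ changed examples. Apply Definition 1 once for each of them, which is allowed because privacy holds on all streams. The probability of predicting 1 is then at most

$$e^{\varepsilon w}\frac\delta\varepsilon+\delta\,\frac{e^{\varepsilon w}-1}{e^\varepsilon-1}\ \le\ e^{\varepsilon w}\,\frac{2\delta}\varepsilon\ \le\ \frac12 .$$

The block thus contributes at least $w/2$ expected mistakes, and later stages do not affect it. After $d$ stages, we have $M\ge dw/2$.

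Finally, an $(\varepsilon,0)$-private predictor is $(\varepsilon,\delta)$-private for every $\delta>0$. Letting $\delta\to0$ shows that it has no finite horizon-free mistake bound. ∎
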